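# Large Deformation Matching with the Energy Distance Kernel, without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boufadene, Feydy and Vialard obtain bi-Lipschitz registrations with the Energy-Distance (ED) kernel by adding a total variation or an $L^2$ penalty on the momentum. We prove that this penalty can be removed whenever the Lipschitz constant $\kappa$ of the loss is below $(3/2)^{3/2}\approx1.84$, or below $2$ on the line. The unregularized problem then has minimizers, and all of them are bi-Lipschitz flows. The constant is explicit, and uniform in the data, the number of points and the dimension. The threshold cannot be raised above $2$ in any dimension, and on the line both the threshold and the constant are optimal. We also show that optimal maps for diffuse measures are diffeomorphisms, give a certificate of global optimality for exact landmark matching, and bound the effect of slicing on the whole registration problem.

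**Keywords.** Calculus of variations · Energy-Distance kernel · Regularity of minimizers · Measure matching · Sliced approximations

## 1. Introduction

In the large deformation framework (LDDMM), a shape is registered to a target by the flow $\psi_t$ of a time-dependent field $v_t$ that minimizes
$$
\frac12\int_0^1|v_t|_V^2\,dt+A(\psi_1),\tag{1.1}
$$
where $V$ is a reproducing kernel space and $A$ is a loss. The classical theory [You10] assumes that $V$ embeds in $C^1$, so that every field of finite energy generates diffeomorphisms.

The ED kernel $K(z)=-|z|$ has no scale parameter, and its convolutions can be estimated in quasi-linear time by slicing [HWAH24, BFV25]. However, its fields are only $1/2$-Hölder, and points can merge or split at finite cost [BFV25, §3.1]. Positive definite kernels with the same cusp share this incompleteness [HPS25]. One remedy is to use a smoother kernel, as in [JMS26]. The main theorems of Boufadene, Feydy and Vialard [BFV25, §3.3] keep the kernel and penalize the momentum $\Gamma_t$, where $v_t=K\star\Gamma_t$, in total variation (TV) or in $L^2$. They show that the penalized problems have bi-Lipschitz minimizers. Their numerical method contains neither penalty.

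**Main contribution:** We show that optimality alone bounds the total variation of the momentum. As in the algorithm of [BFV25, §5], momenta have zero mass and translations are free. Put
$$
\kappa_1=2,\qquad \kappa_d=(3/2)^{3/2}\quad(d\ge2).
$$
Suppose that $A\ge0$ is $\kappa$-Lipschitz for the uniform norm modulo translations, with $\kappa<\kappa_d$. Theorem 3.1 states that (1.1) has minimizers and that each of them satisfies
$$
|\Gamma_t|_{TV}\le\frac{\kappa}{1-\kappa(1-t)/\kappa_d},\qquad
\operatorname{Lip}(\psi_t^{\pm1})\le\Big(1-\frac{\kappa}{\kappa_d}\Big)^{-\kappa_d}.
$$
For every $\kappa>2$ and every $d$, there is such a loss whose minimizers are all discontinuous.

For example, take the ED loss and the functional $\mathcal L(\mu_1,\nu)+\int_0^1|v_t|_V^2dt$. This is the energy of the second model of [BFV25] with its $L^2$ penalty deleted. All its minimizers are $2.5$-bi-Lipschitz, for arbitrary compactly supported data in any dimension. They are $C^1$ diffeomorphisms if the source measure has no atoms.

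**Main challenges:** A minimizer might contain collisions, where the Hamiltonian equations are meaningless, so these equations cannot be used directly. We prove instead that the value function is Lipschitz, including at collided configurations. Needle variations then apply to every minimizer. To approach the critical value $2$, we bound the growth of the total momentum using the positive definiteness of $(u\cdot u')^3$ on the sphere.

The use of value functions and needle variations is classical in optimal control [CS04]. The closest results on the value function concern the one-dimensional peakon Hamiltonian. There it was shown to be lower semicontinuous for any number of particles [CSS20], and $1/2$-Hölder for two particles [CS20].

**Structure of the paper:** Section 2 proves the Lipschitz estimate for the value function. Section 3 contains the main theorem, its consequences for measures, the examples that limit the threshold, and the result on exact matching. Section 4 treats sliced kernels.

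**Perspectives:** The penalized theorems of [BFV25] allow any lower semicontinuous loss. Ours requires a Lipschitz bound, and Section 3.3 shows that some restriction is unavoidable. For $d\ge2$ we only locate the best threshold in $[(3/2)^{3/2},2]$. We also leave open whether, for $d\geq2$ and large $\kappa$, minimizers for finite point clouds can have collisions.

### 1.1. Velocity fields and motions

To cover sliced kernels, let $K=-N$, where
$$
N(z)=\int_{\mathbb S^{d-1}}|\theta\cdot z|\,d\sigma(\theta)\le|z|
$$
for a finite positive measure $\sigma$. The Euclidean norm has this form.

The kernel $N(z)+N(z')-N(z-z')$ is a mixture of Brownian covariances, hence positive semidefinite. Let $V_0$ be its reproducing kernel space of $\mathbb R^d$-valued fields, all of which vanish at $0$. Let $V=V_0\oplus\mathbb R^d$ be the Hilbert space obtained by adding the constants. We write $\langle\cdot,\cdot\rangle_V$ and $|\cdot|_V$ for the semi-inner product and seminorm that ignore the constant part. They are translation invariant. For the ED kernel, $V$ is the Beppo-Levi space of order $(d+1)/2$ described in [BFV25, §2], and it contains $C_c^\infty$.

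If $\Gamma$ is a compactly supported vector measure of zero mass, then $K\star\Gamma\in V$ and
$$
\langle K\star\Gamma,w\rangle_V=\int w\cdot d\Gamma\quad(w\in V),\qquad \operatorname{Lip}(K\star\Gamma)\le|\Gamma|_{TV}.\tag{1.2}
$$
Taking two opposite Dirac masses gives
$$
|w(z)-w(z')|\le\sqrt{2|z-z'|}\;|w|_V.\tag{1.3}
$$

A *configuration* is a bounded map $x:S\to\mathbb R^d$ on a nonempty set $S$. The uniform norm modulo translations is
$$
[x]=\min_{a\in\mathbb R^d}\sup_{s\in S}|x(s)-a|.
$$

**Definition 1.1 (Motions).** A *motion* on $[0,\tau]$ from $x$ is a pair $(v,X)$ with $v\in L^2([0,\tau],V)$ and
$$
X_t(s)=x(s)+\int_0^tv_r(X_r(s))\,dr\qquad(s\in S,\ 0\le t\le\tau).
$$
Its energy is $E(v)=\frac12\int_0^\tau|v_t|_V^2dt$.

Trajectories are allowed to merge and split. By (1.3), Carathéodory's theorem and Grönwall's lemma, integral curves exist from every point. They are bounded and $1/2$-Hölder, uniformly over bounded sets of initial points and of fields in $L^2([0,\tau],V)$.

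For $b\in H^1([0,\tau],\mathbb R^d)$, the *translate* $(v_t(\cdot-b_t)+\dot b_t,\ X_t+b_t)$ is a motion with the same energy.

**Lemma 1.2.** *If $v^k\rightharpoonup v$ weakly in $L^2([0,\tau],V)$ and continuous curves $\gamma^k$ converge uniformly to $\gamma$, then $\int_0^tv^k_r(\gamma^k_r)dr\to\int_0^tv_r(\gamma_r)dr$ for all $t$.*

*Proof.* By (1.3), $\int_0^\tau|v^k_r(\gamma^k_r)-v^k_r(\gamma_r)|dr\to0$. The map $w\mapsto\int_0^tw_r(\gamma_r)dr$ is linear and bounded. ∎

## 2. The value function and its regularity

Fix $\kappa>0$ and a configuration $y$. Define
$$
U_\tau(x)=\inf\big\{E(v)+\kappa[X_\tau-y]\ :\ (v,X)\text{ is a motion on }[0,\tau]\text{ from }x\big\}.
$$
This function is finite and invariant under translations of $x$. The aim of this section is the following estimate.

**Theorem 2.1.** *If $\kappa\tau<\kappa_d$, then all configurations $x,x'$, injective or not, satisfy*
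$$
|U_\tau(x)-U_\tau(x')|\le m(\tau)\,[x-x'],\qquad m(\tau):=\frac{\kappa}{1-\kappa\tau/\kappa_d}.
$$

### 2.1. Reduction to finitely many points

For a finite nonempty $F\subset S$, let $U^F_\tau$ be the value function of the problem restricted to $F$.

**Lemma 2.2.** *The infimum defining $U_\tau(x)$ is attained, and $U_\tau(x)=\sup_FU_\tau^F(x|_F)$.*

*Proof.* Call the supremum $u$. Restricting motions gives $u\le U_\tau(x)$. Fix $s_0\in S$ and assume, after a translation, that $x(s_0)=0$.

For $s\in S$ and $\eta>0$, let $C_{s,\eta}$ be the set of $(v,a)\in L^2([0,\tau],V_0)\times\mathbb R^d$ such that some integral curve $\gamma$ of $v$ from $x(s)$ satisfies
$$
E(v)+\kappa|\gamma(\tau)-y(s)-a|\le u+\eta.
$$
This set is bounded. It is weakly sequentially closed by the Arzelà–Ascoli theorem and Lemma 1.2. Hence it is weakly compact.

Finitely many of these sets always intersect. Indeed, take an almost optimal motion for a finite set containing $s_0$ and the relevant indices. Translate it so that $X_t(s_0)\equiv0$, which gives $v_t\in V_0$ for almost every $t$.

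Some $(v,a)$ therefore lies in all the sets $C_{s,\eta}$. For each $s$, let $\eta\to0$ and extract a limit curve. These curves form a motion of cost at most $u$. ∎

### 2.2. Growth of the total momentum

**Lemma 2.3.** *Let $p_1,\dots,p_n$ be $C^1$ curves in $\mathbb R^d$ such that*
$$
\dot p_i=\sum_j(p_i\cdot p_j)\,e_{ij},\qquad e_{ij}(t)=-e_{ji}(t),\quad|e_{ij}(t)|\le1.
$$
*Then $M=\sum_i|p_i|$ satisfies $|\dot M|\le M^2/\kappa_d$.*

*Proof.* Since $|\dot p_i|\le M|p_i|$, each $p_i$ vanishes identically or never. Discard the zero ones, and put $u_i=p_i/|p_i|$ and $z_{ij}=u_i\cdot u_j$. By antisymmetry,
$$
|\dot M|=\frac12\Big|\sum_{i,j}(p_i\cdot p_j)(u_i-u_j)\cdot e_{ij}\Big|
\le\frac12\sum_{i,j}|p_i||p_j|\,|z_{ij}|\sqrt{2-2z_{ij}}.
$$
Let $C=2/\kappa_d$. We claim that every possible value $z$ of $z_{ij}$ satisfies
$$
|z|\sqrt{2-2z}\le C-z^3/C.\tag{2.1}
$$
If $d=1$, then $C=1$ and $z=\pm1$, and equality holds. If $d\ge2$, then $C^2=32/27$ and the right side is positive on $[-1,1]$. After squaring, (2.1) becomes $2z^2\le C^2+z^6/C^2$. This follows from the arithmetic–geometric mean inequality:
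$$
\frac{C^2}2+\frac{C^2}2+\frac{z^6}{C^2}\ge3z^2\Big(\frac{C^2}{4}\Big)^{1/3}=2z^2.
$$
Finally,
$$
\sum_{i,j}|p_i||p_j|z_{ij}^3=\Big|\sum_i|p_i|\,u_i^{\otimes3}\Big|^2\ge0.
$$
Summing (2.1) thus gives $|\dot M|\le CM^2/2$. ∎

The use of a positive definite polynomial in (2.1) follows the linear programming method for spherical codes [DGS77].

### 2.3. Proof of Theorem 2.1

By Lemma 2.2 we may take $S=\{1,\dots,n\}$, with $n\ge2$ and $\tau>0$. We work in $Z=\{x\in(\mathbb R^d)^n:\sum_ix_i=0\}$, with orthogonal projection $\Pi$. For $x,p\in Z$, set
$$
H(x,p)=-\frac12\sum_{i,j}N(x_i-x_j)\,p_i\cdot p_j=\frac12\Big|K\star\sum_ip_i\delta_{x_i}\Big|_V^2.
$$

*Step 1: a smooth metric that allows crossings.* For $0<\varepsilon\le1$, let $N_\varepsilon$ be the convolution of $N$ with an even mollifier supported in the ball of radius $\varepsilon/n$. Then $\nabla N_\varepsilon$ is odd, $|\nabla N_\varepsilon|\le1$ and $|N_\varepsilon-N|\le\varepsilon/n$. Put
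$$
H_\varepsilon(x,p)=-\frac12\sum_{i,j}N_\varepsilon(x_i-x_j)\,p_i\cdot p_j+\varepsilon|p|^2.
$$
Since $(\sum_i|p_i|)^2\le n|p|^2$,
$$
H+\tfrac\varepsilon2|p|^2\le H_\varepsilon\le H+\tfrac{3\varepsilon}2|p|^2.\tag{2.2}
$$
Let $L_\varepsilon(x,\cdot)$ be the Legendre transform of $H_\varepsilon(x,\cdot)$ on $Z$. Then $2L_\varepsilon$ is a smooth Riemannian metric on all of $Z$, and
$$
L_\varepsilon(x,\xi)\ge \frac{c\,|\xi|^2}{1+|x|}
$$
with $c>0$ depending only on $n$. The metric is therefore complete. Moreover, curves with a fixed initial point and bounded action are bounded in $H^1$, uniformly in $\varepsilon$.

Write $d_\varepsilon$ for the Riemannian distance, and define the locally Lipschitz function
$$
U^\varepsilon(x)=\min_{\gamma(0)=x}\Big\{\int_0^\tau L_\varepsilon(\gamma,\dot\gamma)dt+\kappa[\gamma(\tau)-y]\Big\}
=\min_{z\in Z}\Big\{\frac{d_\varepsilon(x,z)^2}{2\tau}+\kappa[z-y]\Big\}.
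$$

*Step 2: the estimate for $U^\varepsilon$.* An optimal $\gamma$ is a geodesic. Its momentum $p(t)\in Z$ solves
$$
\dot p_i=\sum_j(p_i\cdot p_j)\nabla N_\varepsilon(\gamma_i-\gamma_j).
$$
The first variation of the action in a direction $\xi(t)$ is $p(\tau)\cdot\xi(\tau)-p(0)\cdot\xi(0)$.

Choose $\xi(0)=0$ and $\xi(\tau)=-\Pi u$, where the $u_i$ are unit vectors with $p_i(\tau)\cdot u_i=|p_i(\tau)|$. Since $[\xi(\tau)]\le1$, optimality gives $M(\tau)\le\kappa$. By Lemma 2.3, either $M\equiv0$ or $1/M$ is $1/\kappa_d$-Lipschitz. Hence $M(0)\le m(\tau)$.

Variations with $\xi(\tau)=0$ show that $\nabla U^\varepsilon(x)=-p(0)$ wherever $U^\varepsilon$ is differentiable. As $\sum_ip_i(0)=0$, we get $|\nabla U^\varepsilon(x)\cdot\xi|\le m(\tau)[\xi]$ for almost every $x$ and all $\xi$. So $U^\varepsilon$ is $m(\tau)$-Lipschitz for $[\,\cdot\,]$.

*Step 3: convergence.* Let $(v,X)$ be a motion from $x\in Z$, and put $\gamma=\Pi X$. By (1.2), every $p\in Z$ satisfies
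$$
p\cdot\dot\gamma=\sum_ip_i\cdot v_t(X_t(i))\le H(\gamma,p)+\tfrac12|v_t|_V^2.
$$
Since $H\le H_\varepsilon$, this gives $L_\varepsilon(\gamma,\dot\gamma)\le\frac12|v_t|_V^2$. Hence $U^\varepsilon(x)\le U_\tau(x)$.

Conversely, let $\gamma^\varepsilon$ be optimal for $U^\varepsilon(x)$. Let $q^\varepsilon(t)\in Z$ be the unique maximizer of
$$
q\mapsto q\cdot\dot\gamma^\varepsilon-H(\gamma^\varepsilon,q)-\tfrac{3\varepsilon}2|q|^2 .
$$
It depends continuously on $t$. Its optimality condition reads
$$
\dot\gamma_i^\varepsilon=v^\varepsilon_t(\gamma^\varepsilon_i)+3\varepsilon q_i^\varepsilon,\qquad
v_t^\varepsilon=K\star\sum_jq_j^\varepsilon\delta_{\gamma_j^\varepsilon}+a^\varepsilon_t,
$$
for some $a_t^\varepsilon\in\mathbb R^d$. Evaluating the maximum and using (2.2), we obtain
$$
\tfrac12|v_t^\varepsilon|_V^2+\tfrac{3\varepsilon}2|q^\varepsilon|^2\le L_\varepsilon(\gamma^\varepsilon,\dot\gamma^\varepsilon).
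$$
The actions are bounded by $U_\tau(x)$. Thus $\varepsilon q^\varepsilon\to0$ in $L^2$, and $v_t^\varepsilon(\gamma_1^\varepsilon)$ is bounded in $L^2$. By (1.3), $v^\varepsilon$ is bounded in $L^2([0,\tau],V)$.

Along a subsequence realizing $\liminf U^\varepsilon(x)$, the fields converge weakly and the curves uniformly. By Lemma 1.2 the limit is a motion, and its cost is at most $\liminf U^\varepsilon(x)$. Therefore $U^\varepsilon\to U_\tau$ pointwise, and the estimate of Step 2 passes to the limit. ∎

## 3. Bi-Lipschitz matching without regularization

### 3.1. The variational problem

Let $S\subset\mathbb R^d$ be compact and nonempty. Let $A\ge0$ be a function on configurations such that
$$
|A(x)-A(x')|\le\kappa[x-x'].\tag{H}
$$
We minimize
$$
J(v,X)=E(v)+A(X_1)\tag{3.1}
$$
over all motions on $[0,1]$ from $\mathrm{Id}_S$.

Because translations are free, a loss $A_0$ may be replaced by its *reduction* $\min_aA_0(\cdot+a)$ whenever this minimum is attained. Minimizers of the two problems agree up to translates. If $A_0$ is $\kappa$-Lipschitz for the uniform norm, its reduction satisfies (H).

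**Theorem 3.1 (Main theorem).** *Assume (H).*

1. *Let $(v,X)$ minimize (3.1). For almost every $t$ with $\kappa(1-t)<\kappa_d$, there are $a_t\in\mathbb R^d$ and a zero-mass measure $\Gamma_t$ supported in $\overline{X_t(S)}$ such that*
$$
v_t=K\star\Gamma_t+a_t,\qquad|\Gamma_t|_{TV}\le m(1-t).
$$
2. *If $\kappa<\kappa_d$, minimizers exist. For each of them, $v$ has a unique flow $\psi_t$ on $\mathbb R^d$, and $X_t=\psi_t|_S$. Each $\psi_t$ is a homeomorphism of $\mathbb R^d$ with*
$$
\Lambda^{-1}|z-z'|\le|\psi_t(z)-\psi_t(z')|\le\Lambda|z-z'|,\qquad\Lambda=(1-\kappa/\kappa_d)^{-\kappa_d}.
$$

*Proof.* (1) Use the value function with $y=X_1$. By (H), every motion $(v',X')$ from $\mathrm{Id}_S$ satisfies
$$
E(v)\le E(v')+\kappa[X_1'-y].\tag{3.2}
$$
Let $t<1$ be a Lebesgue point of $r\mapsto v_r\in V$ with $\kappa(1-t)<\kappa_d$, and fix $w\in V$.

We build a competitor in three pieces. It equals $(v,X)$ on $[0,t]$. On $[t,t+h]$ it follows arbitrary integral curves $X'$ of $v_r-w$. It then follows an optimal motion for $U_{1-t-h}(X'_{t+h})$.

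On $[t,t+h]$, both $X$ and $X'$ stay within $O(h^{1/2})$ of $X_t$, uniformly on $S$. Also $\int_t^{t+h}|v_r|_Vdr=O(h)$. So (1.3) gives, uniformly on $S$,
$$
X'_{t+h}-X_{t+h}=-h\,w\circ X_t+O(h^{5/4}).\tag{3.3}
$$
The original motion shows that $U_{1-t-h}(X_{t+h})\le\frac12\int_{t+h}^1|v_r|_V^2dr$. By Theorem 2.1,
$$
U_{1-t-h}(X'_{t+h})\le\frac12\int_{t+h}^1|v_r|_V^2dr+m(1-t)\,[X'_{t+h}-X_{t+h}].
$$
Insert this in (3.2), divide by $h$ and let $h\to0$:
$$
\langle v_t,w\rangle_V-\tfrac12|w|_V^2\le m(1-t)\sup_{X_t(S)}|w|.
$$
Replacing $w$ by $\pm\eta w$ and letting $\eta\downarrow0$ yields
$$
|\langle v_t,w\rangle_V|\le m(1-t)\sup_{X_t(S)}|w|\qquad(w\in V).
$$
By the Hahn–Banach and Riesz theorems, there is a vector measure $\Gamma_t$ on $\overline{X_t(S)}$ with $|\Gamma_t|_{TV}\le m(1-t)$ and $\langle v_t,w\rangle_V=\int w\cdot d\Gamma_t$ for all $w\in V$. Constant fields $w$ show that it has zero mass. By (1.2), $v_t-K\star\Gamma_t$ is constant.

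(2) By (1) and (1.2), every minimizer satisfies
$$
\int_0^1\operatorname{Lip}(v_t)\,dt\le\int_0^1m(\tau)\,d\tau=\log\Lambda.
$$
As in [BFV25, §3.2], the Cauchy–Lipschitz theorem and Grönwall's lemma, applied forward and backward in time, give the assertions about $\psi_t$.

For existence, take a minimizing sequence $(v^k,X^k)$. By Lemma 2.2, the problem with loss $\kappa[\,\cdot-X_1^k]$ has a minimizer $(\tilde v^k,\tilde X^k)$. Then
$$
J(\tilde v^k,\tilde X^k)\le E(\tilde v^k)+\kappa[\tilde X^k_1-X^k_1]+A(X_1^k)\le J(v^k,X^k),
$$
so the new sequence is also minimizing. The auxiliary losses satisfy (H). Hence every $\tilde X^k_t$ is $\Lambda$-Lipschitz on $S$.

Translate these motions so that one point of $S$ stays fixed. Then $\tilde v^k$ is bounded in $L^2([0,1],V)$, and $\tilde X^k$ is bounded and equicontinuous on $[0,1]\times S$. Along a subsequence, the fields converge weakly and the trajectories uniformly. The limit is a motion by Lemma 1.2. It minimizes $J$, because $E$ is weakly lower semicontinuous and $A$ is continuous. ∎

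**Remark 3.2 (Arbitrary weights).** The proof of (1) changes the motion only after time $t$. It therefore remains valid for $t>\tau$ if one adds to $J$ a penalty that depends only on the motion on $[0,\tau]$. For any $\kappa$, all minimizers are thus bi-Lipschitz once the TV penalty is imposed on an initial interval $[0,\tau]$ with $\kappa(1-\tau)<\kappa_d$.

For the rest of Section 3, $K$ is the ED kernel.

### 3.2. Measure matching

Let $\mu_0,\nu$ be compactly supported probability measures. Put $S=\operatorname{supp}\mu_0$ and $\mu_t=(X_t)_\#\mu_0$.

A loss $\mathcal L(x_\#\mu_0,\nu)$ is only defined for Borel configurations $x$. If its reduction $A$ satisfies (H) on these, we extend it by $\inf_{x'\text{ Borel}}\{A(x')+\kappa[x-x']\}$. For $\kappa<\kappa_d$ the extension does not change the minimizers, since they exist and are continuous.

The ED loss is
$$
\mathcal L_{ED}(\mu,\nu)=-\iint|z-z'|\,d(\mu-\nu)(z)\,d(\mu-\nu)(z').
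$$
It is $4$-Lipschitz for $W_1$ in each argument. Its reduction has a much smaller constant.

**Proposition 3.3.** *The reduction of $x\mapsto\mathcal L_{ED}(x_\#\mu_0,\nu)$ satisfies (H) with $\kappa=\sqrt2$, and with $\kappa=1$ if $d=1$.*

*Proof.* Approximate $(x,x')_\#\mu_0$ in $W_1$ by uniform measures on $n$ points of its support, allowing repetitions. Approximate $\nu$ by compactly supported measures with a density. It then suffices to consider such a $\nu$ and the Lipschitz function
$$
f(x)=\min_aG(x+a),\qquad G(x)=\mathcal L_{ED}\Big(\frac1n\sum_i\delta_{x_i},\nu\Big),
$$
and to show that $\sum_i|\partial_if|\le\kappa$ almost everywhere.

Let $f$ be differentiable at $x$, with distinct $x_i$. After a translation, $f(x)=G(x)$. Since $f\le G$ and $G$ is differentiable at $x$, their gradients agree there. For $z\notin\{x_1,\dots,x_n\}$, put
$$
u_i=\frac{x_i-z}{|x_i-z|},\qquad \bar u=\frac1n\sum_iu_i,\qquad e_{ij}=\frac{x_i-x_j}{|x_i-x_j|},\qquad R_i=\frac1n\sum_{j}e_{ij},
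$$
with $e_{ii}=0$. Then $\partial_if=\frac2n\int(u_i-R_i)\,d\nu(z)$. Both $\sum_i\partial_if$ and $\sum_iR_i$ vanish, so $\int\bar u\,d\nu=0$ and
$$
\partial_if=\frac2n\int(u_i-\bar u-R_i)\,d\nu(z).\tag{3.4}
$$

Use the inner product $\langle\xi,\zeta\rangle=\frac1n\sum_i\xi_i\cdot\zeta_i$ and its norm $\|\cdot\|$. For every $\xi$,
$$
2\langle\xi,R\rangle=\frac1{n^2}\sum_{i,j}(\xi_i-\xi_j)\cdot e_{ij}.
$$
With $\xi=R$, the Cauchy–Schwarz inequality gives $2\|R\|^2\le\sqrt2\|R\|$. Next,
$$
(u_i-u_j)\cdot e_{ij}=\frac{|x_i-z|+|x_j-z|}{|x_i-x_j|}(1-u_i\cdot u_j)\ge1-u_i\cdot u_j\qquad(i\ne j),
$$
so $2\langle u-\bar u,R\rangle\ge1-|\bar u|^2=\|u-\bar u\|^2$. Consequently
$$
\|u-\bar u-R\|\le\|R\|\le1/\sqrt2,
$$
and (3.4) gives $\sum_i|\partial_if|\le\sqrt2$.

If $d=1$, order the points, so that $R_i=(2i-n-1)/n$. If $k$ points lie to the left of $z$, then $u_i-\bar u-R_i=-R_{i-k}$, with indices taken modulo $n$. Since $\frac1n\sum_i|R_i|\le\frac12$, we get $\sum_i|\partial_if|\le1$. ∎

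**Corollary 3.4.** *Consider the problem of minimizing*
$$
\mathcal L(\mu_1,\nu)+\beta\int_0^1|v_t|_V^2\,dt.\tag{3.5}
$$
*Under the conditions in the table, minimizers exist for all compactly supported $\mu_0,\nu$. They are all bi-Lipschitz flows, with a constant independent of $\mu_0$ and $\nu$.*

| Loss $\mathcal L$ | $d=1$ | $d\ge2$ |
|---|---|---|
| $\mathcal L_{ED}$ | $\beta>1/4$ | $\beta>\sqrt{4/27}\approx0.385$ |
| $W_p$ or sliced $W_p$, $1\le p\le\infty$ | $\beta>1/4$ | $\beta>\sqrt{2/27}\approx0.272$ |

*Proof.* These losses are continuous and tend to infinity under large translations, so their reductions are attained. The Wasserstein losses are $1$-Lipschitz for the uniform norm. Divide (3.5) by $2\beta$ and apply Theorem 3.1 and Proposition 3.3. ∎

For $\mathcal L_{ED}$ and $\beta=1$, the resulting constant satisfies $\Lambda<2.5$.

Optimality also controls the second penalty of [BFV25], and it gives more than Lipschitz regularity.

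**Proposition 3.5 (Diffeomorphisms).** *Assume (H) with $\kappa<\kappa_d$. Suppose also that $|A(x)-A(x')|\le L\|x-x'\|_{L^p(\mu_0)}$ for continuous $x,x'$, for some $L<\infty$ and $1\le p<\infty$. Let $q$ be the conjugate exponent. Every minimizer has the following properties.*

1. *For almost every $t$, $\Gamma_t=\gamma_t\mu_t$ with $\|\gamma_t\|_{L^q(\mu_t)}\le L\Lambda$.*
2. *If $\mu_0$ has no atoms, each $\psi_t$ is a $C^1$ diffeomorphism.*
3. *If $p=1$ and $\mu_0$ has a bounded density, each $\psi_t$ is a $C^{d,\alpha}_{\rm loc}$ diffeomorphism for all $\alpha<1$.*

The additional hypothesis holds with $p=1$ for the ED and $W_1$ losses.

*Proof.* Take $w\in C_c^\infty$ and a Lebesgue point $t$. Replace $v$ by $v-w$ on $[t,t+h]$ and keep $v$ elsewhere. The flow of $v$ from $t+h$ to $1$ is $\Lambda$-Lipschitz, so (3.3) gives
$$
|X_1'-X_1|\le\Lambda h\,|w\circ X_t|+o(h)
$$
uniformly on $S$. Minimality and the scaling of $w$ used above yield
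$$
\Big|\int w\cdot d\Gamma_t\Big|\le L\Lambda\|w\|_{L^p(\mu_t)}.
$$
Duality proves (1).

If $\mu_0$ has no atoms, neither do $\mu_t$ and $\Gamma_t$. By dominated convergence,
$$
Dv_t(z)=-\int d\Gamma_t(z')\otimes\frac{z-z'}{|z-z'|}
$$
exists and is continuous. It is bounded by $m(1)$. Differentiable dependence on initial conditions gives (2).

In case (3), the density of $\mu_t$ is at most $\Lambda^d$ times the bound for $\mu_0$. So the measures $\Gamma_t$ have uniformly bounded densities and supports. The derivatives $D^kK$ are smooth away from $0$ and homogeneous of degree $1-k$, hence locally integrable for $k\le d$. For small $|h|$, the local $L^1$ norm of $D^dK(\cdot+h)-D^dK$ is $O(|h|\log(1/|h|))$. Thus $Dv_t$ is bounded in $C^{d-1,\alpha}_{\rm loc}$, uniformly in $t$. The flow and its inverse are therefore $C^{d,\alpha}_{\rm loc}$. ∎

### 3.3. Stretching and tearing at the threshold

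Both examples use the two-particle field of [BFV25, §3.1]. For a unit vector $e$ and a positive function $r_t$, it is
$$
v_t(z)=\frac{\dot r_t}{2r_t}\big(|z+r_te|-|z-r_te|\big)e,\qquad|v_t|_V^2=\frac{\dot r_t^2}{r_t}.\tag{3.6}
$$

**Example 3.6 (Two particles).** Let $\mu_0$ be uniform on $\{\pm r_0e\}$, with $0<r_0<1$, and let $\nu$ be uniform on $\{\pm e\}$. Take the loss $\lambda\mathcal L$, where $\mathcal L$ is $W_p$ or $\mathcal L_{ED}$.

Consider any motion, and let $2r_t$ be the distance between the two particles. By (1.3), $|\dot r_t|\le\sqrt{r_t}\,|v_t|_V$, so $E(v)\ge2(\sqrt{r_1}-\sqrt{r_0})^2$. The triangle inequality gives $W_p\ge|1-r_1|$ and
$$
\mathcal L_{ED}\ge2\max(1,r_1)-r_1-1=|1-r_1|.
$$
The cost is therefore at least
$$
2(\sqrt{r_1}-\sqrt{r_0})^2+\lambda|1-r_1|.
$$
The field (3.6) attains this value when $\sqrt{r_t}$ is affine in $t$. Minimizing over $r_1$ shows that every minimizer has
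$$
\frac{r_1}{r_0}=\begin{cases}(1-\lambda/2)^{-2}&\text{if }\lambda<2\text{ and }r_0\le(1-\lambda/2)^2,\\[2pt] 1/r_0&\text{if }\lambda\ge2.\end{cases}
$$
So the constant $\Lambda$ of Theorem 3.1 is attained when $d=1$. In every dimension, (3.5) with these losses admits no data-independent Lipschitz bound when $\beta\le1/4$.

**Example 3.7 (Tearing).** Let $S=\{se:|s|\le1\}$ and $y(se)=(s+\operatorname{sgn}s)e$, with $\operatorname{sgn}0=1$. Take $A=\kappa[\,\cdot-y]$ with $\kappa>2$. Minimizers exist by Lemma 2.2.

The field (3.6) with $r_t=t^2$ has the trajectories $X_t(se)=(s+t^2\operatorname{sgn}s)e$. This motion reaches $y$ and costs $2$. If instead $X_1$ is continuous, then $X_1-y$ has a jump of size $2$, so $J\ge\kappa>2$. Every minimizer is therefore discontinuous, and $\kappa_d$ cannot be replaced by any number greater than $2$.

### 3.4. Exact matching on points

For landmarks, a bound on the total momentum also certifies global optimality. With $e_{ij}=(x_i-x_j)/|x_i-x_j|$, the Hamiltonian system of $H$ is
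$$
\dot x_i=-\sum_j|x_i-x_j|\,p_j,\qquad\dot p_i=\sum_{j\ne i}(p_i\cdot p_j)\,e_{ij},\qquad\sum_ip_i=0.\tag{3.7}
$$

**Theorem 3.8.** *Let $(x,p)$ solve (3.7) on $[0,1]$, with distinct points and $\sum_i|p_i(t)|\le1/3$. Put $v_t=K\star\sum_ip_i\delta_{x_i}$. Every motion $(v',x')$ from $x(0)$ satisfies*
$$
E(v')\ge E(v)+p(1)\cdot\big(x'(1)-x(1)\big),
$$
*with equality only for translates of $(v,x)$. In particular, up to translates, $(v,x)$ is the unique minimizer of the exact matching problem from $x(0)$ to $x(1)$.*

The proof is in the Appendix. The constant $1/3$, which we have not optimized, does not depend on $n$, on $d$ or on the spacing of the points.

## 4. Sliced Energy Distance

The error estimate of [BFV25, §4.1] concerns a single convolution with a fixed measure. Theorem 3.1 lets us control the full optimization problem.

Given directions $\theta_1,\dots,\theta_P$, put
$$
N_P(z)=\frac{c_d}P\sum_{k=1}^P|\theta_k\cdot z|,\qquad
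c_d=\frac{\sqrt\pi\,\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)},\qquad
\varepsilon=\sup_{|z|=1}|N_P(z)-1|.
$$
For independent uniform directions, symmetrization and the contraction principle [LT91, Lemma 6.3 and Theorem 4.12] give
$$
\mathbb E\,\varepsilon\le4c_d\,\mathbb E\Big|\frac1P\sum_k\theta_k\Big|\le\frac{4c_d}{\sqrt P}\le\sqrt{\frac{8\pi d}{P}}.
$$
Let $J$ and $J_P$ denote (3.1) for the kernels $-|\cdot|$ and $-N_P$, with the same loss.

**Theorem 4.1.** *Let $S$ be finite and assume (H). Suppose that $\varepsilon\le1$ and $(1+\varepsilon)\kappa\le\kappa'<\kappa_d$. Let $m=m(1)$ and $\Lambda$ be computed with $\kappa'$. Then $J_P$ has minimizers, all of them are $\Lambda$-bi-Lipschitz flows, and*
$$
|\min J_P-\min J|\le C\varepsilon\operatorname{diam}S,\qquad C=\Big(\frac{m^2}2+\frac{\kappa'}4\Big)\Lambda e^{4m}.
$$

The number of slices needed for a prescribed accuracy thus does not depend on the number of points.

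*Proof.* Multiplying $J_P$ by $1+\varepsilon$ gives (3.1) for the seminorm $N_P/(1+\varepsilon)\le|\cdot|$ and the loss $(1+\varepsilon)A$. So Theorem 3.1 applies to both problems with the constant $\kappa'$.

Let $N^1,N^2$ be $|\cdot|$ and $N_P$, in either order. After a translation, a minimizer for $N^1$ has the field $-N^1\star\sum_jp_j\delta_{x_j}$, with
$$
\sum_jp_j=0,\qquad\sum_j|p_j|\le m,\qquad|x_i-x_j|\le\Delta:=\Lambda\operatorname{diam}S.
$$
If $p(t)$ is not unique, take the admissible one of least Euclidean norm, which is a measurable choice.

Let $x'$ solve $\dot x_i'=-\sum_jN^2(x_i'-x_j')p_j$ with $x'(0)=x(0)$. This defines a motion for $N^2$. Put $\delta=\max_i|x_i-x_i'|$. Both seminorms are $2$-Lipschitz, so
$$
|N^1(x_i-x_j)-N^2(x_i'-x_j')|\le\varepsilon\Delta+4\delta.
$$
Hence $\dot\delta\le m(\varepsilon\Delta+4\delta)$, and $\varepsilon\Delta+4\delta\le\varepsilon\Delta e^{4m}$ on $[0,1]$. The two energies differ by at most $\frac12m^2\varepsilon\Delta e^{4m}$, and the two losses by at most $\frac14\kappa'\varepsilon\Delta e^{4m}$. Using both orders of $N^1,N^2$ proves the estimate. ∎

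## References

- [BFV25] S. Boufadene, J. Feydy, F.-X. Vialard. *Fast large deformation matching with the energy distance kernel.* arXiv:2505.03342, 2025.
- [CS04] P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, 2004.
- [CS20] T. Cieślak, J. Siemianowski. *Existence of viscosity solutions with the optimal regularity of a two-peakon Hamilton–Jacobi equation.* arXiv:2008.02065, 2020.
- [CSS20] T. Cieślak, J. Siemianowski, A. Święch. *Viscosity solutions to an initial value problem for a Hamilton–Jacobi equation with a degenerate Hamiltonian occurring in the dynamics of peakons.* arXiv:2003.07841, 2020.
- [DGS77] P. Delsarte, J.-M. Goethals, J. J. Seidel. *Spherical codes and designs.* Geometriae Dedicata 6, 1977.
- [HPS25] K. Habermann, S. C. Preston, S. Sommer. *Characterization of geodesic completeness for landmark space.* arXiv:2503.10611, 2025.
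- [HWAH24] J. Hertrich, C. Wald, F. Altekrüger, P. Hagemann. *Generative sliced MMD flows with Riesz kernels.* ICLR, 2024.
- [JMS26] S. Joshi, P. W. Michor, S. Sommer. *Landmark shape spaces with induced metrics.* arXiv:2607.28064, 2026.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- [You10] L. Younes. *Shapes and Diffeomorphisms.* Springer, 2010.

## Appendix A. Proof of Theorem 3.8

Write $\xi=x'-x$, $x_{ij}=x_i-x_j$, $\xi_{ij}=\xi_i-\xi_j$, $r_{ij}=|x_{ij}|$ and $M=\sum_i|p_i|$. Put
$$
w_t=v'_t-K\star\sum_ip_i\delta_{x'_i},\qquad W=\int_0^1|w_t|_V^2dt.
$$

*Step 1: an energy identity.* By (1.2),
$$
\tfrac12|v'|_V^2=\tfrac12|w|_V^2+p\cdot\dot x'-H(x',p),\qquad\tfrac12|v|_V^2=p\cdot\dot x-H(x,p).
$$
Subtract these identities and integrate by parts, using $\dot p=-\partial_xH$. This gives
$$
E(v')-E(v)-p(1)\cdot\xi(1)=\frac W2+\frac12\int_0^1\sum_{i\ne j}(p_i\cdot p_j)B_{ij}\,dt,\tag{A.1}
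$$
where $B_{ij}=|x_{ij}+\xi_{ij}|-r_{ij}-e_{ij}\cdot\xi_{ij}$. These remainders satisfy
$$
0\le B_{ij}\le\min\Big(2|\xi_{ij}|,\frac{|\xi_{ij}|^2}{2r_{ij}}\Big).
$$
Define
$$
g_{ij}=\sqrt{r_{ij}+|\xi_{ij}|}-\sqrt{r_{ij}},\qquad D=\max_{i\ne j}g_{ij}.
$$
Then $|\xi_{ij}|\le2D\sqrt{r_{ij}}+D^2$. Treating the cases $D\le\sqrt{r_{ij}}$ and $D>\sqrt{r_{ij}}$ separately gives $B_{ij}\le6D^2$.

Since $\sum_{i,j}p_i\cdot p_j=0$, the negative parts of the numbers $p_i\cdot p_j$ sum to at most $M^2/2$. Hence
$$
\sum_{i\ne j}(p_i\cdot p_j)B_{ij}\ge-3M^2D^2\ge-D^2/3.\tag{A.2}
$$

*Step 2: growth of $D$.* Let $F(a,h)=|a|-|a-h|$. For $i\ne j$,
$$
\dot\xi_{ij}=w(x_i')-w(x_j')-\sum_kp_k\big(F(x'_{ik},x'_{ij})-F(x_{ik},x_{ij})\big).
$$
The function $F$ is $1$-Lipschitz in $h$, and $|F|\le|h|$. With $\Sigma=|a|+|a-h|$, the identity $F\Sigma=2a\cdot h-|h|^2$ gives
$$
|F(a',h)-F(a,h)|\le|h|\min\big(2,\ 4|a'-a|/\Sigma\big).
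$$
Take $a=x_{ik}$, $a'=x'_{ik}$ and $h=x_{ij}$. Then $\Sigma\ge\max(r_{ij},r_{ik})$. With $u=D/\sqrt\Sigma$, the right side is at most
$$
r_{ij}\min(2,\ 8u+4u^2)\le9u\,r_{ij}\le9D\sqrt{r_{ij}}.
$$
Together with (1.3), this yields
$$
|\dot\xi_{ij}|\le\sqrt{2(r_{ij}+|\xi_{ij}|)}\,|w|_V+M\big(|\xi_{ij}|+9D\sqrt{r_{ij}}\big).
$$
We also have $|\dot r_{ij}|\le Mr_{ij}$ and $|\xi_{ij}|\le2g_{ij}\sqrt{r_{ij}+|\xi_{ij}|}$. So, almost everywhere,
$$
\dot g_{ij}\le\frac{|\dot\xi_{ij}|}{2\sqrt{r_{ij}+|\xi_{ij}|}}+\frac M2g_{ij}\le\frac{|w|_V}{\sqrt2}+6MD.
$$
Thus $\dot D\le|w|_V/\sqrt2+2D$, and $D(0)=0$.

*Step 3: conclusion.* Grönwall's lemma and the Cauchy–Schwarz inequality give $D(t)^2\le(e^{4t}-1)W/8$. Therefore
$$
\int_0^1D^2dt\le\frac{e^4-5}{32}\,W\le2W.
$$
By (A.2), the right side of (A.1) is at least $W/6$. This proves the inequality.

Equality forces $W=0$, and then $D\equiv0$. In that case all the $\xi_i$ coincide and $w_t$ is constant in space, so $(v',x')$ is a translate of $(v,x)$. ∎
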